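# Certified MAP estimation in Multi-label MRFs via Soft Multi-cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Sarawagi and Vishwanathan approximate the minimum energy of a binary MRF within $O(\log k)$, where $k$ counts the variables in non-submodular terms. They leave multi-label models open, and they note that a negative constant in the energy voids the guarantee. We address both points for every finite label set. Our main theorem concerns a guarantee that no constant affects: the output must be an exact MAP labeling after the weights are changed by polylogarithmic factors. Suppose that arbitrary edge rewards are allowed and that P ≠ NP. Then this is achievable in polynomial time if and only if the potentials are preserved by a Pixley operation. The proof rests on a rounding theorem for the larger class of near-unanimity potentials on $q$ labels, with ratio $(\log k)^{O(q)}$ independent of the size of the model. We show that the exponent of the integrality gap does grow linearly in $q$.

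## 1 Introduction

We study Markov Random Fields (MRFs) on $n$ variables with labels in $D=\{1,\dots,q\}$. The energy of a labeling $s$ is

$$E(s)=\sum_{g\in\mathcal E}w_g\,[\,s(S_g)\notin Z_g\,]+\theta_{const}.\qquad(1)$$

Each of the $m$ *terms* $g$ has a scope $S_g$ and a relation $Z_g$ from a fixed finite set $\Gamma$. Every potential is a constant plus such a sum over its sublevel sets. We assume that $\Gamma$ contains $\{a\}$ for each $a\in D$. Weights are positive integers written in unary, and $N$ is the input length. Hidden constants depend only on $\Gamma$.

For $q=2$ and the relations $=$ and $\neq$, Reddi, Sarawagi and Vishwanathan [1] reduce MAP estimation to Bipartite Multi-cut [2]. Their $O(\log k)$ guarantee applies to $E-\theta_{const}$, and says little about $E$ when $\theta_{const}$ is negative.

A stronger notion avoids this difficulty. Let $\mathcal V(s)$ be the set of terms violated by $s$. Following [3], call $s$ *$\gamma$-certified* if

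$$w(\mathcal V(s)\setminus\mathcal V(s'))\le\gamma\, w(\mathcal V(s')\setminus\mathcal V(s))\quad\text{for all }s'.\qquad(2)$$

Equivalently, $s$ is an exact MAP labeling once the terms it satisfies are weighted $\gamma$ times more. Such an $s$ approximates $E-\theta_{const}$ within $\gamma$. It is the true MAP labeling whenever the model is *$\gamma$-stable* [4], meaning that one labeling remains the unique optimum when weights are multiplied by factors in $[1,\gamma]$.

A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. An operation $f$ of arity $r\ge3$ is a *near-unanimity* (NU) operation if it returns $a$ whenever at least $r-1$ arguments equal $a$. For $r=3$ it is a *majority*. A *Pixley* operation satisfies $p(a,b,b)=p(a,b,a)=p(b,b,a)=a$. It yields the majority $p(a,p(a,b,c),c)$.

We say that $\Gamma$ *has rewards* if it contains every one-element binary relation. Arbitrary edge tables of either sign can then be added to (1).

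**Theorem 1** *Let $\Gamma$ have rewards. If $\Gamma$ has a Pixley polymorphism, a $(\log N)^{O(1)}$-certified labeling can be found in polynomial time. Otherwise, finding a $(\log N)^c$-certified labeling is NP-hard for every $c$.*

The positive case includes the models of [1], Potts and permutation potentials, and two-variable linear equations modulo any fixed integer.

The algorithm is built on the next theorem. Call a variable a *terminal* if it occurs in a term whose relation is not closed under coordinatewise minimum and maximum. The minimizers of a submodular potential are always so closed. Let $k\ge2$ bound the number of terminals.

**Theorem 2** *If $\Gamma$ has an NU polymorphism, then $E-\theta_{const}$ can be approximated in polynomial time within $O((\log k)^{3q+3})$, relative to the LP of Section 2.1. Otherwise, approximation within $(\log N)^c$ is NP-hard for every $c$.*

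**Theorem 3** *For every even $q$ there is a $\Gamma$ with a majority polymorphism for which that LP has integrality gap $\Omega((\log n)^{q/2})$.*

Stable instances have been treated for particular problems, including Max Cut and Multiway Cut [5], Potts models [6] and Independent Set [7]. Approximability is classified for two labels [8], where Min UnCut and Min 2CNF Deletion have ratio $O(\sqrt{\log n})$ [9]. For more labels, NU is necessary for a constant ratio [10]. The closest algorithm is that of Dalmau et al. [11]. Under NU it violates an $O(\epsilon^{1/c})$ fraction of the weight when the optimum violates an $\epsilon$ fraction, which is not a polylogarithmic ratio. Constant ratios for unary costs are studied in [12, 13].

Our rounding works in $q+1$ stages. Each stage lengthens the terms near the boundaries of a multi-cut without deleting them. After a stage, each terminal either receives its label or gains a label that no short set of terms excludes.

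## 2 MAP estimation as a covering problem

### 2.1 The LP relaxation

A *solution* of $H\subseteq\mathcal E$ is a labeling that violates no term of $H$. Give each term a length $\ell_g$, and write $\ell(H)=\sum_{g\in H}\ell_g$. The relaxation is

$$\min_{\ell\ge0}\ w\cdot\ell\quad\text{subject to}\quad \ell(H)\ge1\ \text{ for every }H\text{ with no solution}.\qquad\text{(Cover LP)}$$

In the setting of [1], the minimal such sets are the frustrated cycles.

Until Section 5, fix an NU polymorphism $f$ of arity $r$. Constraints of bounded arity preserved by $f$ can be solved in polynomial time, also when some labels are prescribed [14].

### 2.2 Algebraic background

Regard $D$ as an algebra whose operations are the polymorphisms. They are idempotent because $\Gamma$ contains the singletons. We write $\le$ for subalgebra and $\mathrm{Sg}$ for generated subalgebra. A relation is *compatible* if it is a subalgebra, and *subdirect* if it projects onto every factor. Binary relations compose from left to right, and $Z+P$ is the image of $Z$ under $P$.

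A subalgebra $B$ *absorbs* $A$, written $B\unlhd A$, if some operation returns an element of $B$ whenever all arguments are in $A$ and all but one are in $B$. It is *binary absorbing* if that operation is binary. We use these standard facts [15]:

- Singletons absorb, by $f$.
- Absorption is transitive.
- Finitely many absorptions have a common witnessing operation.
- Replacing the relations of a conjunction by absorbing subalgebras, and then projecting, gives an absorbing subalgebra of the original projection.

A subalgebra $U\unlhd X$ is *central* if $(b,b)\notin\mathrm{Sg}(\{b\}\times U\cup U\times\{b\})$ for all $b\notin U$. A relation is *$(U_1,\dots,U_j)$-essential* if it misses $\prod U_i$ but meets it once any single coordinate is left unrestricted.

We need three results of Zhuk [16, Theorem 3.3, Lemma 3.4, Theorem 3.5]. We state them for a finite idempotent algebra $X$ with an NU operation and $|X|\ge2$. The NU operation rules out his affine and essentially unary cases.

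- **(Z1)** $X$ has a proper nonempty subalgebra that is binary absorbing or central, or $X$ maps homomorphically onto an algebra $Y$, $|Y|\ge2$, that has no such subalgebra and is polynomially complete. The last condition means that its operations and constants generate all operations.
- **(Z2)** Let $T\le X^j$ be subdirect and $(U,\dots,U)$-essential, with $j\ge2$. Then $U$ is not binary absorbing. If $U$ is central, or if $X$ is such a $Y$ and $U$ is a singleton, then $j=2$.
- **(Z3)** Let $P\le X^2$ be subdirect. If $U$ is central, so is $U+P$. If $X$ is such a $Y$, each $\{a\}+P$ is a singleton or all of $Y$.

### 2.3 Dropping a constraint

A *test* consists of a quotient $L$ of a subalgebra of $D$ and a forbidden set $F\subseteq L^2$. There are two kinds.

- In an *order test*, $F$ is the complement of a compatible preorder $\preceq$ that is maximal among those omitting some fixed pair. A relation *passes* if it is reflexive and misses $F$.
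- In a *central test*, $F=U\times V$ with $U,V$ nonempty and central. A relation *passes* if it is subdirect and misses $F$.

**Lemma 4** *Let $T\le L\times W\times L$ and $W_0\le W$, where $W$ is a subalgebra of a power of $D$. Put $T_B=\{(a,b):(a,\omega,b)\in T\text{ for some }\omega\in B\}$. If $T_{W_0}$ passes a test, then so does $T_W$ in either of these cases:*

*(i) $W_0\unlhd W$.*

*(ii) $T$ contains $(a,\omega,b)$ and $(a',\omega,b')$ with $\omega\in W_0$ and $(a,b')\in F$.*

PROOF *Central tests.* We use Zhuk's doubling argument [16]. If $T_W$ fails, then $T$ is $(U,B,V)$-essential, with $B=W_0$ in case (i) and $B=\{\omega\}$ in case (ii). In both cases $B\unlhd W$.

Consider compatible $(U,B,\dots,B,V)$-essential relations with $j\ge1$ middle coordinates, over all central $U,V$. Here $j$ is less than the arity of the operation absorbing into $B$. Otherwise we could apply that operation to tuples failing at distinct middle coordinates. Choose such a relation $T$ with $j$ largest, and then with

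$$I=\{b:T\text{ meets }U\times B^j\times\{b\}\}$$

minimal. For $b\in I$, restricting the last coordinate to $\mathrm{Sg}(V\cup\{b\})$ keeps $T$ essential. Hence $I\subseteq\mathrm{Sg}(V\cup\{b\})$.

Fix $b\in I$ and let $S=\mathrm{Sg}(\{b\}\times V\cup V\times\{b\})$. Suppose $S$ meets $I^2$. Then the subalgebra $I+S$ contains $V$ and a point of $I$, so it contains $b$. Therefore $\{b\}+S^{-1}$ contains $V$ and a point of $I$, so it too contains $b$. This contradicts centrality. Thus $S$ misses $I^2$. Joining two copies of $T$ by $S$ on their last coordinates now gives a $(U,B,\dots,B,U)$-essential relation with $2j$ middle coordinates, a contradiction.

*Order tests.* For a pair $a,b$, let $p_j(z)=f(a,\dots,a,z,b,\dots,b)$, with $j$ copies of $a$ and $0\le j<r$. Since $p_{r-1}(a)=a$, $p_{j+1}(b)=p_j(a)$ and $p_0(b)=b$,

$$\text{a transitive relation containing every }(p_j(a),p_j(b))\text{ contains }(a,b).\qquad(3)$$

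If $a,b$ are comparable in a compatible preorder, every $p_j(z)$ lies in the interval between them.

In case (i), we may assume that $f$ also witnesses $W_0\unlhd W$. Given $(a,\omega,b)\in T$, apply $f$ to it and to copies of tuples $(a,\omega_a,a)$ and $(b,\omega_b,b)$ with $\omega_a,\omega_b\in W_0$. This gives $p_j(a)\preceq p_j(b)$ for all $j$, so $a\preceq b$.

Case (ii) needs a form of the distributivity of compatible preorders [17]. Call a relation *closed* if it is preserved by all unary polynomials, that is, operations with all arguments but one fixed. Let $^*$ denote reflexive transitive closure. For a compatible preorder $\Psi$ and a closed $\Sigma$, we claim

$$\Psi\cap\Sigma^*\subseteq(\Psi\cap\Sigma)^*.\qquad(4)$$

Take $(a,b)\in\Psi$ joined by a $\Sigma$-path. We induct on the length of the path, and then on the size of the $\Psi$-interval $[a,b]$. Length at most one is trivial. The image of the path under $p_j$ lies in $[a,b]$. Either $[p_j(a),p_j(b)]$ is a smaller interval, or it contains the image path, which we then split at an inner point. Induction applies in both cases, and (3) proves (4).

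It follows that

$$\Psi\not\subseteq{\preceq}\ \text{ and }\ \Sigma\not\subseteq{\preceq}\quad\Longrightarrow\quad\Psi\cap\Sigma\not\subseteq{\preceq}.\qquad(5)$$

Indeed, by maximality the omitted pair lies in both $({\preceq}\cup\Sigma)^*$ and $({\preceq}\cup\Psi)^*$. By (4), some pair of $\Psi\cap({\preceq}\cup\Sigma)^*$ lies outside $\preceq$. A second use of (4) gives (5).

Now enlarge $T$ by allowing its first coordinate to be lowered and its last to be raised in $\preceq$. The hypotheses still hold. Consider the quadruples $(a,b,a',b')$ such that $(a,\omega,b),(a',\omega,b')\in T$ for some $\omega\in W_0$. They form a subalgebra containing the diagonal, so unary polynomials preserve them. Call one *bad* if $a\not\preceq b'$. A bad quadruple exists by hypothesis.

We claim that some bad quadruple has $b\preceq a$ and $b'\preceq a'$. This is clear if $\preceq$ is symmetric. Otherwise (5), with $\Psi={\succeq}$, gives a bad quadruple with $a'\preceq b'\preceq a\preceq b$. Choose one with $[a',b]$ smallest. By (3) for the pair $a,b'$, some $p_j$ maps it to another such quadruple, which lies inside $[b',a]$. Minimality gives $[a',b]=[b',a]$, proving the claim.

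By the enlargement, the closed relation

$$\Sigma_0=\{(a,b):(a,\omega,a),(b,\omega,b)\in T\text{ for some }\omega\in W_0\}$$

is therefore not contained in $\preceq$. If $T_W$ fails, (5) gives $(a,b)\in\Sigma_0\cap T_W^*$ with $a\not\preceq b$. Take a $T_W$-path from $a$ to $b$. Apply $f$ to each of its steps together with copies of $(a,\omega,a)$ and $(b,\omega,b)$. The middle coordinate becomes $\omega$, so $p_j(a)\preceq p_j(b)$ for all $j$. This contradicts (3). ∎

### 2.4 Obstructions along closed paths

Consider an instance with domains $R_x\le D$ and compatible subdirect constraints $A_c$. A *step* goes through a constraint from one of its variables to another, and its relation is the corresponding binary projection. A *path* $p$ is a sequence of steps, and $A_p$ is the composition of their relations. A *tree formula* is a conjunction of copies of constraints, on copies of their variables, whose incidence graph is a tree.

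A family of nonempty sets $(X_x)$ is *consistent* for some constraints if their restrictions to it are all subdirect. By arc consistency, given sets contain a consistent family if and only if all tree formulas are satisfiable within them. The largest such family is obtained by repeated intersection and projection.

**Lemma 5** *Let $B_c\unlhd A_c$. Suppose every tree formula over the $B_c$ is satisfiable, but the instance with constraints $B_c$ is not. Then there are a family $X_y\unlhd R_y$, consistent for the $B_c$, and a variable $x$ such that one of the following holds for $X=X_x$:*

*(a) $X$ has a proper nonempty central subalgebra, and for every such subalgebra $U$ some closed path $p$ at $x$ has $A_p\cap U^2=\emptyset$.*

*(b) There are a homomorphism $\pi$ of $X$ onto a polynomially complete $Y$ and a closed path $p$ at $x$ such that $\pi(A_p\cap X^2)$ is a permutation $\varphi\ne\mathrm{id}$.*

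PROOF The largest consistent family is absorbing. Take a minimal absorbing consistent family. Some $X=X_x$ has at least two elements, since there is no solution.

Let $U\unlhd X$ be proper and nonempty. By minimality, some tree formula over the restricted $B_c$ has no solution with all copies of $x$ in $U$. Project it onto a minimal set of copies with this property. The result $T\le X^j$ is subdirect and essential, and $j\ge2$. When $j=2$, $T$ is the relation of a closed path over the restricted $B_c$.

By (Z2), $U$ is not binary absorbing. If $U$ is central then $j=2$, and Lemma 4(i) lets us replace the restricted $B_c$ along the path by the $A_c$. This gives (a).

If there is no such central $U$, take $\pi:X\to Y$ from (Z1) and $U=\pi^{-1}(a)$ for some $a\in Y$. By (Z2), $Q=\pi(T)$ is binary, and $(a,a)\notin Q$. By (Z3), each row and each column of $Q$ is a singleton or is full.

If some row $c$ is full, this forces $Q=\{c\}\times Y\cup Y\times\{e\}$ for some $e$. Since $\{c\}$ is not central, some operation has $t(b,c)=t(c,b)=b$ with $b\ne c$. Applying $t$ to $(b,e)$ and $(c,y)$ in both orders shows that $\{e\}$ is binary absorbing, which is impossible.

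So $Q$ is a permutation $\varphi$. Equality is the only proper compatible preorder on $Y$, so it defines an order test. Compose with $\varphi^{-1}$ and apply Lemma 4(i) to obtain (b). ∎

Neither outcome is possible if every closed path is reflexive. That special case is close to results of Kozik [18].

## 3 Rounding algorithm

A *state* $(\ell,\Pi,R)$ consists of lengths that are multiples of $1/m$, a partial labeling $\Pi$ of the terminals, and a set $R_x\subseteq D$ for each unlabeled terminal $x$. A set $G\subseteq\mathcal E$ *excludes* a partial labeling if no solution of $G$ extends it. It *refutes* the state if $\ell(G)<1$ and it excludes either $\Pi$ or an assignment $x=a$ with $a\in R_x$. The algorithm returns either a cheap labeling or a refutation.

### 3.1 Soft multi-cuts

A *node* is one of the following conditions on a labeling $s$:

- a *terminal node* $(x,Z)$, meaning $s(x)\in Z$, where $x$ is a terminal;
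- a *term node* $(g,Z)$, meaning $s(S_g)\in Z$;
- the node $\Pi$, meaning that $s$ extends $\Pi$.

A set $G$ *proves* $u\Rightarrow v$ if every solution of $G$ that satisfies $u$ satisfies $v$. We maintain a table $d(u,v)\in[0,1]$ that obeys the triangle inequality and has $d(u,u)=0$. Each entry below 1 has a *witness*, a set of that length which proves $u\Rightarrow v$.

Suppose each term node $v$ has a multiplier $\mu(v)$. An ordered pair $(u,u')$ of terminal nodes is *protected* if $d(u,u')=0$, or if some term node $v$ has $\max\{d(u,v),d(v,u')\}<1/\mu(v)$.

Put $c=r2^q$. Let $h$ be a constant, which is fixed in Lemma 9.

**Lemma 6** *In polynomial time one can find positive integer multipliers and radii $(2c)^{-h}\le t_1<\dots<t_h<1$, with $t_{i+1}\ge ct_i$, such that:*

*(a) If $(u,u')$ is protected and $d(\Pi,u)\le t_i$, then $d(\Pi,u')\le t_i$.*

*(b) Any two nodes $u,u'$ on a closed walk of protected pairs have $d(u,u')<1$.*

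*(c) $\sum_gw_g\ell_g\max_Z\mu(g,Z)=O(\log^3k)\,w\cdot\ell$.*

PROOF Give the node $(g,Z)$ volume $w_g\ell_g$. The total volume is $\mathrm{Vol}=O(w\cdot\ell)$. Let $\kappa=k2^q$, which bounds the number of terminal nodes.

The basic step takes a set $\mathcal P$ of nodes, a function $\phi=d(u_0,\cdot)$ and an interval $I$ of length $3\Delta$. Put $\delta=\Delta/(4\kappa)$. At least $\kappa$ multiples of $\delta$ in the middle third of $I$ are more than $\delta$ away from $\phi(u)$ for every terminal node $u$. For one such multiple $t$, we require

$$\mu(v)\ge1/\max\{\delta,|\phi(v)-t|\}\quad\text{for all term nodes }v\in\mathcal P.$$

When $\phi(v)\notin I$ the right side is at most $1/\Delta$, which we grant to all nodes at the outset. For the other nodes its average over $t$ is $O(\Delta^{-1}\log\kappa)$. So some $t$ costs at most this factor times the volume of $\mathcal P\cap\phi^{-1}(I)$.

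Let $(u,u')$ be protected through $v\in\mathcal P$. If $\phi(u)\le t<\phi(v)$, then $d(u,v)\ge\max\{\delta,|\phi(v)-t|\}\ge1/\mu(v)$, which is false. The same holds for $v$ and $u'$. Hence

$$\phi(u)\le t\ \Longrightarrow\ \phi(v)\le t\ \Longrightarrow\ \phi(u')\le t.\qquad(6)$$

If $d(u,u')=0$, the implication from $u$ to $u'$ is immediate.

For (a), apply the step to all nodes with $u_0=\Pi$ and $I=[\lambda_i,2\lambda_i]$, where $\lambda_i=(2c)^{i-h-1}$.

For (b) we use region growing [19, 20]. Start with all nodes in one piece. Suppose a piece $\mathcal P$ contains terminal nodes with $d(u,u')=1$. The sets $\{d(u,\cdot)<\frac12\}$ and $\{d(\cdot,u')<\frac12\}$ are disjoint, so one of them holds at most half of the terminal nodes of $\mathcal P$. Reversing directions if necessary, assume it is the first, and let $\phi=d(u,\cdot)$.

Divide $[0,\frac12)$ into $\lceil\log_2\kappa\rceil+2$ equal intervals. Across one of them, the function $z\mapsto\mathrm{Vol}/\kappa+\mathrm{vol}(\mathcal P\cap\{\phi<z\})$ at most doubles. Apply the step there, and split $\mathcal P$ into the ball $\{\phi\le t\}$ and the rest. This costs $O(\log^2\kappa)(\mathrm{Vol}/\kappa+\mathrm{vol}(\text{ball}))$.

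There are fewer than $\kappa$ splits, and each node lies in at most $\log_2\kappa$ balls. This gives (c). By (6), a closed walk of protected pairs, together with its intermediate term nodes, is never split. This gives (b). ∎

Put $C_0=rq\big((2c)^h+2^{q^2}\big)$ and define the new lengths

$$\ell'_g=C_0\,\ell_g\max_Z\mu(g,Z).$$

Then $w\cdot\ell'\le\Lambda\,w\cdot\ell$ with $\Lambda=O(\log^3k)$.

### 3.2 Links

Let $K'$ be a set of unlabeled terminals. A *link* is a pair $(H,J)$ with $H\subseteq\mathcal E$, $J\subseteq K'$, $1\le|J|<r$ and $\ell'(H)\le rq$, such that every solution of $H$ has $x\in R_x$ for all $x\in J$. Note that $\ell(H)\le t_1$. A *pool* is a set of links whose sets $J$ cover $K'$.

For $x,x'\in J$, a set $\mathcal S$ of labelings and a term $g$, put

$$\mathcal S^g=\{(s(x),s'(x')):s,s'\in\mathcal S\text{ agree on }S_g\}.$$

A *core* of the link is a set $\{g\in H:\mathcal S^g\cap F'=\emptyset\}$. Here $F'\subseteq D^2$, and $\mathcal S$ consists of the solutions of $H$ with $x\in X$ and $x'\in X'$, for some $X,X'\subseteq D$. Each link has $O(1)$ cores, and they are computable in polynomial time.

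An *audit set* is a union of at most $c$ sets, each a witness, a core, or the set $H$ of a link in the pool. The *audit succeeds* if no audit set refutes the state, and $d(u,v)\le\ell(G)$ whenever an audit set $G$ proves $u\Rightarrow v$. This can be checked in polynomial time. In Lemmas 7–9 we assume that the audit succeeds.

Each link gives two constraints on $J$. The first, $A_H$, is the projection of all solutions of $H$. The second, $B_H$, is the projection of those that extend $\Pi$. By the audit, $A_H$ is subdirect on the sets $R_x$, which are therefore subalgebras, and $\emptyset\ne B_H\unlhd A_H$. Paths below refer to the constraints $A_H$.

A relation $M\le D^2$ from $x$ to $x'$ is *sharp* if, for every $Z$, walks of protected pairs lead from $(x,Z)$ to $(x',Z+M)$ and from $(x',Z)$ to $(x,Z+M^{-1})$. Compositions of sharp relations are sharp.

**Lemma 7** *Take a path through links $H_1,\dots,H_j$ and terminals $x_0,\dots,x_j$. Let $X_i\unlhd R_{x_i}$, and suppose the restriction $P_i$ of step $i$ to $X_{i-1}\times X_i$ is subdirect. Let $\alpha\le L\times D$ have range containing $X_0$, and let $\beta\le D\times L$ have domain containing $X_j$. If $\alpha P_1\cdots P_j\beta$ passes a test, then there are sharp relations $M_i$, containing the step relations, such that $\alpha M_1\cdots M_j\beta$ passes it.*

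PROOF Let $\mathcal S_i$ be the set of solutions of $H_i$ with $x_{i-1}\in X_{i-1}$ and $x_i\in X_i$. For $i=1,\dots,j$ in turn, define the core

$$C_i=\{g\in H_i:\ \alpha N_1\cdots N_{i-1}\,\mathcal S_i^g\,P_{i+1}\cdots P_j\beta\text{ misses }F\}$$

and a relation $N_i\supseteq P_i$, as follows.

- If $C_i$ is empty, put $N_i=P_i$ and $M_i=D^2$.
- Otherwise, let $\mathcal C_i$ be the set of all solutions of $C_i$, and group the terms $g\in C_i$ by the relation $\mathcal C_i^g$. Choose $g_i$ in a group of greatest length. Put $N_i=\mathcal S_i^{g_i}$ and $M_i=\mathcal C_i^{g_i}$.

By construction, $\alpha N_1\cdots N_j\beta$ passes. It is defined by a formula with two copies of each $H_i$, glued on the scope of $g_i$ (one copy if $C_i$ is empty), and with restrictions to the sets $X_i$. Lemma 4(i) removes all these restrictions.

Next we remove the copies of the terms $g\in H_i\setminus C_i$, one at a time. Since $g\notin C_i$, there are $s,s'\in\mathcal S_i$ that agree on $S_g$, and a pair $(a,b')\in F$, such that $s$ extends leftwards to $a$ and $s'$ extends rightwards to $b'$. Use $s$ in every copy of $H_i$ and extend it rightwards by subdirectness. Do the same with $s'$, extending leftwards. These two solutions of the whole formula agree on $g$, so Lemma 4(ii) removes it. What remains defines $\alpha M_1\cdots M_j\beta$, which therefore passes.

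It remains to prove sharpness. Let $u=(x_{i-1},Z)$ and $u'=(x_i,Z+M_i)$. The set $C_i$ proves $u\Rightarrow u'$, so the pair is protected if $\ell(C_i)=0$. Otherwise, for each $g$ in the chosen group, let

$$v_g=\big(g,\{s(S_g):s\in\mathcal C_i,\ s(x_{i-1})\in Z\}\big).$$

Then $C_i$ proves $u\Rightarrow v_g$ and $v_g\Rightarrow u'$, so both distances are at most $\ell(C_i)$. If $(u,u')$ were not protected, every $\mu(v_g)$ would be at least $1/\ell(C_i)$. The group has length at least $2^{-q^2}\ell(C_i)$. Hence $\ell'(H_i)\ge C_02^{-q^2}>rq$, which is impossible for a link. The reverse direction is symmetric. ∎

**Lemma 8** *For every path $p$ there is a formula $\Phi_p$ on $O(1)$ of its variable occurrences, including its ends, whose constraints are steps of $p$ or sharp relations. Every solution of $p$ satisfies $\Phi_p$. The ends of every solution of $\Phi_p$ within the sets $R_x$ form a pair in $A_p$.*

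PROOF By Simon's factorization theorem [21], $p$ can be split recursively into subpaths, to a depth bounded in terms of $q$, with the following property. Each split has two parts, or all its parts have the same relation $Q=QQ$. We induct on the depth. For two parts, join their formulas.

For three or more parts, $Q$ is subdirect on a single set $X$. Let $L=\{a:(a,a)\in Q\}$. Since $X$ is finite and $Q=QQ$, each $(a,b)\in Q$ factors as $a\,Q\,e\,Q\,b$ with $e\in L$. Put $\alpha=Q\cap(L\times X)$ and $\beta=Q\cap(X\times L)$.

For each $(e,e')\in L^2\setminus Q$, extend the preorder $Q\cap L^2$ to a maximal compatible preorder omitting $(e,e')$. Apply Lemma 7 to the subpath made of all parts except the first and the last. We obtain a sharp $M\supseteq Q$ with $(e,e')\notin\alpha M\beta$. Keep the formulas of the first and last parts, and join them by all these relations $M$ in parallel.

A solution gives $a\,Q\,a'$ and $b'\,Q\,b$ with $(a',b')$ in every $M$. Factor these two pairs through $e,e'\in L$. Then $(e,e')$ lies in every $\alpha M\beta$, so $e\,Q\,e'$, and hence $a\,Q\,b$. ∎

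### 3.3 Labeling the linked terminals

**Lemma 9** *The instance on $K'$ with constraints $B_H$ has a solution.*

PROOF *Tree formulas.* Suppose a tree formula over the $B_H$ is unsatisfiable. Replace $B_H$ by $A_H$ at as many occurrences as possible while keeping it unsatisfiable. Fewer than $r$ occurrences of the $B_H$ remain. Otherwise, applying $f$ to $r$ solutions, each obtained by relaxing a different occurrence, would give a solution.

A branch with no such occurrence extends every value at its root, so it can be removed. What is left consists of $O(r)$ constraints and variables joined by $O(r)$ paths. Replace each path using Lemma 8. This gives an unsatisfiable formula $\Phi$ with at most $n_0$ variables, where $n_0$ depends only on $q$ and $r$. Set $h=qn_0+2$, and define

$$Y_x^i=R_x\cap\bigcap\{Z:d(\Pi,(x,Z))\le t_i\}.$$

These sets decrease with $i$. So for some $i<h$ we have $Y^i_x=Y^{i+1}_x=:Y_x$ for all terminals $x$ that appear in $\Phi$. We claim that $(Y_x)$ is consistent for $\Phi$.

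Given a link $(H,J)$, let $G$ be the union of $H$ and the witnesses defining $Y_x^i$ for $x\in J$. This is an audit set, and $\ell(G)\le ct_i\le t_{i+1}<1$. So $G$ has solutions extending $\Pi$. Their values at $x\in J$ form a nonempty set $Z\subseteq Y^i_x$ with $d(\Pi,(x,Z))\le t_{i+1}$. If $x$ appears in $\Phi$, it follows that $Z=Y_x$. This proves consistency for the link constraints and steps of $\Phi$.

It also shows that $d(\Pi,(x,Y_x))\le t_{i+1}$. For a sharp $M$ from $x$ to $x'$, Lemma 6(a) then gives $Y_{x'}\subseteq Y_x+M$, and likewise in reverse. The claim follows.

With each $B_H$ in $\Phi$ replaced by $A_H$, every value of every variable extends to a solution, because this holds in the tree. So all closed paths of that instance are reflexive. By Lemma 5, $\Phi$ is satisfiable, a contradiction.

*Closed paths.* Now suppose the lemma fails, and take $x$ and $X$ from Lemma 5. We apply Lemma 7 with the absorbing family that Lemma 5 provides. We will construct sets $Z_0,\dots,Z_{2^q}\subseteq D$ such that:

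- a walk of protected pairs leads from $(x,Z_i)$ to $(x,Z_{i+1})$;
- the sets $U_i=Z_i\cap X$ are nonempty, and $U_i\cap U_{i+1}=\emptyset$.

This suffices. Two of the $Z_i$ coincide, so some $(x,Z_i)$ and $(x,Z_{i+1})$ lie on a closed walk. By Lemma 6(b), a witness of length below 1 proves $(x,Z_i)\Rightarrow(x,Z_{i+1})$. It excludes each label in $U_i\subseteq R_x$, contrary to the audit.

In case (a), let $Z_0$ be proper, nonempty and central in $X$, and let $\alpha_0$ be the identity on $X$. Suppose that $Z_i=Z_0+\alpha_i$, that $\alpha_i\cap X^2$ is subdirect, and that $U_i\ne X$. By (Z3), $U_i$ is central, so some closed path $p$ has $A_p\cap U_i^2=\emptyset$. Apply Lemma 7 to $p$ with $\alpha=\alpha_i$, $\beta=\alpha_0$ and $F=Z_0\times U_i$. Compose the resulting relations into a sharp $M$, and put $\alpha_{i+1}=\alpha_iM$. Then $\alpha_{i+1}\cap X^2$ is subdirect, and $Z_{i+1}=Z_i+M$ misses $U_i$.

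In case (b), repeat $p$ a total of $j\ge2^q$ times, where $\varphi^j=\mathrm{id}$. Apply Lemma 7 with the equality test on $Y$, $\alpha=\pi^{-1}$ and $\beta=\pi$. Take $a$ with $\varphi(a)\neq a$. Let $Z_i$ be the image of $\pi^{-1}(a)$ under the sharp relations of the first $i$ repetitions. Then $U_i$ is nonempty. Continuing from a point of $U_i$ along the remaining repetitions shows that $\pi(U_i)=\{\varphi^i(a)\}$. So consecutive $U_i$ are disjoint. ∎

### 3.4 Solving and rounding the LP

The algorithm is shown in Figure 1. It discovers witnesses and links as they are needed.

---

**Round**$(\ell,\Pi,R)$

1. If every terminal is labeled, finish as in the proof of Lemma 10. Otherwise set $d(u,v)=1$ for all $u\ne v$.
2. Compute $\ell'$ by Lemma 6. Empty the pool. Set $R'_x=D$ and $G_x=\emptyset$ for each unlabeled terminal $x$.
3. Let $K'=\{x:R'_x=R_x\}$, add the links $(G_x,\{x\})$ for $x\in K'$, and run the audit.
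   - If an audit set refutes the state, **return** it.
   - If one improves an entry of $d$, record it, restore the triangle inequality by uniting witnesses, and go to 2.
4. Find a solution $\sigma$ on $K'$ by Lemma 9. Call **Round**$(\ell',\Pi\cup\sigma,R')$. If it returns a labeling, **return** that labeling. Otherwise it returns a set $G$.
5. Apply the first case that holds, and go to 3.
   - If $G$ refutes $(\ell,\Pi,R)$, **return** $G$.
   - If $G$ excludes $x=a$ with $a\in R'_x$, delete $a$ from $R'_x$ and add $G$ to $G_x$.
   - Otherwise choose a minimal $J\subseteq K'$ such that $G$ excludes $\Pi\cup\sigma|_J$. Add the link $(G\cup\bigcup_{x\in J}G_x,\,J)$.

Figure 1: Rounding algorithm for multi-label MAP estimation.

---

**Lemma 10** *Round runs in polynomial time. It returns a refutation, or a labeling that extends $\Pi$ and violates weight $O(\Lambda^{q+1})\,w\cdot\ell$.*

PROOF The set $G_x$ forces $x\in R'_x$ and has $\ell'(G_x)\le q$. In the last case of Step 5, $J$ is nonempty because $\ell\le\ell'$, and $|J|<r$ by near-unanimity. So the pairs added to the pool are links.

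A terminal that stays unlabeled has $R'_x\supsetneq R_x$. Hence all terminals are labeled after at most $q+1$ nested calls. Within one call, each table entry improves at most $m$ times. Between improvements there are at most $kq$ deletions of labels. Each link added in Step 5 forbids a previously allowed labeling of fewer than $r$ terminals, so there are polynomially many such links. The running time is therefore polynomial.

To finish, substitute $\Pi$ into the terms. Every relation is then closed under minimum and maximum. It is therefore a conjunction of $O(1)$ implications among the bits $[x\ge a]$ and the constants true and false. Make these implications arcs of length $\ell_g$, and add arcs $[x\ge a]\to[x\ge a-1]$ of length zero.

A path of length below 1 from true to false gives a refutation. If there is none, choose $t\in[0,1)$ uniformly and set exactly the bits within distance $t$ of true. Each term is violated with probability $O(\ell_g)$, and we return the best $t$. ∎

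PROOF OF THE ALGORITHM IN THEOREM 2 For $B=0,1,2,\dots$, run the ellipsoid method [22] on the Cover LP with the added constraint $w\cdot\ell\le B$. At a point $\ell\ge0$ within this budget, put

$$\hat\ell_g=\min\{1,\lfloor2m\ell_g\rfloor/m\}.\qquad(7)$$

Then $\hat\ell\le2\ell$, and $\hat\ell(H)<1$ implies $\ell(H)<1$. Call Round with lengths $\hat\ell$, no labels, and all $R_x=\emptyset$. A refutation is a violated LP constraint. So we obtain either a labeling of cost $O(\Lambda^{q+1})B$ or a proof that the LP value exceeds $B$. The LP value is zero or at least 1, so the first success gives the stated ratio. ∎

## 4 Certified labelings

Now let $\Gamma$ have a Pixley polymorphism, and treat all variables as terminals. We use the following standard consequences [23, 14]:

- Congruences permute.
- Pairwise intersecting congruence blocks have a common element.
- A compatible relation is determined by its binary projections.
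- A compatible subdirect binary relation $P$ is the preimage of an isomorphism between quotients. In particular, $PP^{-1}P=P$.

We improve a labeling $s$ repeatedly, as in [3]. All sets of terms, lengths and calls to Round in this section refer to $\mathcal E_0=\mathcal E\setminus\mathcal V(s)$. A *target* is a pair $(g,b)$ with $g\in\mathcal V(s)$, where $b$ is a labeling of $S_g$ that satisfies $g$. Its weight is $w_g$. A labeling *hits* the target if it extends $b$.

**Lemma 11** *Suppose $\Pi=\emptyset$ and the audit succeeds. Let $\mathcal T$ be a set of targets with scopes in $K'$, none of which is excluded by an audit set of length below 1. Then one can find in polynomial time a solution of the constraints $A_H$ that hits targets of weight $\Omega(w(\mathcal T))$.*

PROOF Let $p$ be a path from $x$ to $x'$, and let $(a,a')\in(R_x\times R_{x'})\setminus A_p$. We first show that some witness of length below 1 has no solution with $x=a$ and $x'=a'$.

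Choose $a_0$ with $(a_0,a')\in A_p$. The congruence $A_pA_p^{-1}$ omits $(a,a_0)$. Extend it to an order test on $R_x$ that omits this pair. Apply Lemma 7 to $2^q$ round trips along $p$, with $\alpha$ and $\beta$ the identity.

Propagate $\{a\}$ through the sharp relations. The sets reached at $x$ after whole round trips contain $a$. The sets reached at the turning points $x'$ omit $a'$, since otherwise we could continue to $a_0$ and fail the test. Two of the sets at $x$ coincide, and Lemma 6(b) supplies the witness.

By the audit, every closed path is therefore reflexive. Also, each target in $\mathcal T$ takes its values in the sets $R_x$ and satisfies every path relation between its variables.

Now consider the quotients $R_x/\eta$ by proper meet-irreducible congruences $\eta$. Identify two of them when a path relation induces a bijection between them. These bijections are isomorphisms. They do not depend on the path, because closed paths are reflexive.

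Process the resulting classes in order of increasing size of the quotient. For the class of $R_x/\eta$, choose uniformly among the $\eta$-blocks that lie inside all blocks already chosen for meet-irreducible $\eta'\supsetneq\eta$. This rule does not depend on the representative, since a path identifying two quotients also identifies their further quotients.

A choice is always available. Two chosen blocks at $x$, for $\eta_1$ and $\eta_2$, agree modulo every meet-irreducible congruence above $\eta_1\vee\eta_2$. So they agree modulo $\eta_1\vee\eta_2=\eta_1\eta_2$, and hence they intersect. The chosen blocks at $x$ thus have a common element at all times.

Let $\sigma(x)$ be the common element at the end. Each binary projection of $A_H$ is given by an isomorphism of quotients. The labeling $\sigma$ respects it modulo every meet-irreducible congruence, and so respects it. Hence $\sigma$ satisfies $A_H$.

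A target prescribes blocks for $O(1)$ classes, and its prescriptions agree on identified quotients. Given that the earlier ones were chosen, each is chosen with probability at least $1/q$. So each target is hit with probability $\Omega(1)$. Conditional expectations make the choice deterministic. ∎

**Lemma 12** *Given lengths $\ell$ that are multiples of $1/m$ and a nonempty set $\mathcal T$ of targets, one can find in polynomial time one of the following:*

- *a set $G\subseteq\mathcal E_0$ with $\ell(G)<1$ that excludes a target in $\mathcal T$;*
- *a labeling that hits weight $\Omega(w(\mathcal T))$ and violates weight at most $(\log N)^{O(1)}\,w\cdot\ell$ in $\mathcal E_0$.*

PROOF Define Select$(\ell,R)$ as Round with $\Pi=\emptyset$ and two changes. First, an audit set or returned set of length below 1 that excludes a target is returned at once. Second, Step 4 is replaced by the following.

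- If the targets with scopes inside $K'$ carry at least half of $w(\mathcal T)$, choose $\sigma$ for them by Lemma 11 and call Round$(\ell',\sigma,R')$.
- Otherwise label nothing and call Select$(\ell',R')$.

In the second case, $\sum_{(g,b)\in\mathcal T}w_g\sum_{x\in S_g}|R_x|$ rises by at least $w(\mathcal T)/2$. This sum is $O(w(\mathcal T))$, so the recursion has constant depth. The time and cost bounds follow as in Lemma 10.

Start with all $R_x=\emptyset$. This state has no refutation, since $s$ is a solution of $\mathcal E_0$. ∎

PROOF OF THE ALGORITHM IN THEOREM 1 Let $\gamma$ be an integer. Consider the following system in $\ell\ge0$ and $\tau_{g,b}\in[0,1]$:

$$\sum_{(g,b)}w_g\tau_{g,b}\ge\gamma\,w\cdot\ell+1,\qquad \ell(G)\ge\tau_{g,b}\ \text{ whenever }G\subseteq\mathcal E_0\text{ excludes }b.\qquad(8)$$

If some $s'$ violates (2), then the indicators of the terms it violates in $\mathcal E_0$ and of the targets it hits satisfy (8). So $s$ is certified if (8) is infeasible.

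Run the ellipsoid method on (8). Consider a point that satisfies the bounds and the first inequality. Choose $t$ to maximize $t\,w(\mathcal T)$, where $\mathcal T=\{(g,b):\tau_{g,b}\ge t\}$. Sort the targets by $\tau$, repeating each $w_g$ times. The $i$-th value is at most $t\,w(\mathcal T)/i$, so

$$t\,w(\mathcal T)\ge\frac{\gamma\,w\cdot\ell+1}{O(\log N)}.$$

Apply Lemma 12 to $\mathcal T$ and the lengths $\ell/t$, rounded as in (7). A returned set $G$ has $\ell(G)<t$ and gives a violated constraint of (8). A returned labeling repairs weight $\Omega(w(\mathcal T))$, since it hits at most one target per term. It breaks weight at most $(\log N)^{O(1)}w\cdot\ell/t$. For a suitable $\gamma=(\log N)^{O(1)}$, its energy is therefore strictly lower than that of $s$.

So in polynomial time we either certify $s$ or improve it. There are at most $\sum_g w_g\le N$ improvements. ∎

## 5 Lower bounds

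A *hard* term is one whose weight is a sufficiently large polynomial. The approximate and certified labelings considered below then violate no hard term.

### 5.1 Potentials without near-unanimity

A Label Cover instance is a bipartite graph with edge set $\mathcal A$ and, for each edge $e=(u,v)$, a map $\pi_e$ from the labels of $u$ to those of $v$. For every $c$, it is NP-hard to distinguish satisfiable instances of size $n$ from those in which at most a $(\log n)^{-c}$ fraction of the edges can be satisfied [24].

PROOF OF HARDNESS IN THEOREM 2 We build a network in the manner of the monotone formulas of [25]. For each edge $e=(u,v)$, join a common source to a common sink by a series of cells, one for each $b$ in the image of $\pi_e$. The cell of $b$ consists of an arc named $(v,b)$, in parallel with a path whose arcs are named $(u,a)$ for the labels $a$ with $\pi_e(a)=b$.

Give each network vertex and each name a *block* of variables, indexed by the pairs $a\ne b$ in $D$. Let $\mathbf 0$ be the labeling $(a,b)\mapsto a$ of a block, and $\mathbf 1$ the labeling $(a,b)\mapsto b$. Hard terms fix the source to $\mathbf 0$ and the sink to $\mathbf 1$.

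For each arc, introduce variables $t(a,b,c)$ indexed by $D^3$, with hard terms stating that $t$ is a polymorphism. Identify $t(a,a,b)$, $t(a,b,b)$ and $t(a,b,a)$ with entry $(a,b)$ of the blocks of its tail, head and name, respectively. The three projections realize the triples

$$(\text{tail},\text{head},\text{name})=(\mathbf 0,\mathbf 0,\mathbf 0),\quad(\mathbf 0,\mathbf 1,\mathbf 1),\quad(\mathbf 1,\mathbf 1,\mathbf 0).$$

Finally, for each name $(u,\cdot)$, unary terms of weight $\deg u$ ask each entry of its block to agree with $\mathbf 0$.

If the Label Cover instance is satisfiable, give the chosen names the value $\mathbf 1$ and the others $\mathbf 0$. Each series switches from $\mathbf 0$ to $\mathbf 1$ at the two chosen arcs of one cell. The cost is at most $2q^2|\mathcal A|$.

Conversely, take a labeling that satisfies the hard terms. Let $L_u$ be the set of labels $a$ for which the block of $(u,a)$ is not $\mathbf 0$. Suppose an edge has no consistent pair in $L_u\times L_v$. Then some source-sink path has all its names equal to $\mathbf 0$. Its polymorphisms $t_1,\dots,t_j$ satisfy

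$$t_1(a,a,b)=a,\quad t_i(a,b,a)=a,\quad t_i(a,b,b)=t_{i+1}(a,a,b),\quad t_j(a,b,b)=b.$$

Thus $a,\ t_1(a,b,c),\ t_1(a,c,c),\ t_2(a,b,c),\ \dots,\ t_j(a,c,c)$ is a sequence of Jónsson operations. Barto [26] proved that a finite structure with Jónsson polymorphisms has an NU polymorphism, contrary to assumption.

So every edge has a consistent pair. If the cost is at most $2q^2\gamma|\mathcal A|$, then half of the edges have $|L_u|+|L_v|\le4q^2\gamma$. Random choices from the lists then satisfy an $\Omega(\gamma^{-2})$ fraction of the edges. A polylogarithmic ratio $\gamma$ would therefore decide the gap problem. ∎

### 5.2 Potentials without a Pixley operation

PROOF OF HARDNESS IN THEOREM 1 A certified labeling is an approximate one, so by Section 5.1 we may assume that $\Gamma$ has an NU polymorphism. Then it has no Maltsev polymorphism, that is, no $p$ with $p(b,a,a)=p(a,a,b)=b$. The two together would give a Pixley operation [23].

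We claim that there are $\bar a,\bar b\in D^2$ such that

$$(\bar b,\bar b)\notin Q:=\mathrm{Sg}\{(\bar b,\bar a),(\bar a,\bar a),(\bar a,\bar b)\}.$$

The argument is the local-to-global principle of [27]. If the claim fails, then any one equation $p(b,a,a)=b$ and any one equation $p(a',a',b')=b'$ can be satisfied together. We show by induction that any set of such equations can be satisfied, which gives a Maltsev polymorphism.

By symmetry, assume the set has at least two equations of the first kind. Let $p_1$ satisfy all equations except $p(b,a,a)=b$, and put $e=p_1(b,a,a)$. Let $p_2$ satisfy $p_2(b,e,e)=b$ and all equations of the second kind. Then $p_2(x,p_1(x,y,y),p_1(x,y,z))$ satisfies the whole set. This proves the claim.

Since $Q$ is compatible, it is definable from $\Gamma$ using auxiliary variables and identification of variables [15]. Given a graph, assign each vertex a pair of variables and a unit-weight term asking that pair to equal $\bar b$. Impose $Q$ on each edge by hard terms.

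In a $\gamma$-certified labeling, the vertices labeled $\bar b$ form an independent set $I$. A maximum independent set $I^*$ gives a competing labeling, with $\bar b$ on $I^*$ and $\bar a$ elsewhere. By (2), $|I^*\setminus I|\le\gamma|I\setminus I^*|$, so $|I^*|\le\gamma|I|$. Approximating Independent Set within $n^{1-\epsilon}$ is NP-hard [28]. ∎

### 5.3 Growth of the exponent

PROOF OF THEOREM 3 Let $q=2j$, and use the labels $\pm1,\dots,\pm j$. The *level* of a label is its absolute value. For three labels whose least level is $i$, let $f$ return a label of level $i$ that occurs at least twice, if there is one. Otherwise let $f$ return the first argument of level above $i$. This is a majority operation, and the swap $\sigma_i$ of $i$ and $-i$ is an automorphism.

Let $D_i$ be the set of labels of level at most $i$, and define

$$C_i=\{(a,b)\in D_i^2:\ a=b\ \text{ or }\ |a|=|b|=i\},$$

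$$N_i=\{(a,b)\in D_i\times D_{i+1}:\ a=b\ \text{ or }\ (|a|,|b|)=(i,i+1)\}.$$

Both relations are preserved by $f$. If a level below $i$ occurs in three given pairs, then $f$ returns one of those pairs. Otherwise the claim is clear for $C_i$. For $N_i$, a second output of level $i$ occurs twice in the second coordinate, and hence twice in the first. Let $\Gamma$ consist of these relations, the relations $\sigma_iN_i$, the graph of $\sigma_j$, and the singletons.

Take a connected graph with $M$ edges and girth $g=\Omega(\log M)$, in which the least number of edges left uncut by a cut is $u=\Omega(M)$. Non-bipartite Ramanujan graphs of fixed degree have these properties [29]. Start with one copy of the graph, at level 1, and continue as follows.

- On each edge $yy'$ of a level-$i$ copy, impose the hard term $C_i$.
- If $i<j$, give that edge its own level-$(i+1)$ copy. For one vertex $z$ of the new copy, impose hard terms $N_i(y,z)$ and $N_i(\sigma_iy',z)$.
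- If $i=j$, give the edge a unit-weight term $y'=\sigma_jy$.

A level-$i$ copy is either constant with a label of lower level, at no cost, or *active*, with all labels equal to $\pm i$. The first copy is active. In an active copy, an uncut edge forces its own copy to be active, while a cut edge allows it to be constant. So the optimum is $u^j$.

Give the hard terms length 0 and the others length $g^{-j}$. We claim that an active level-$i$ copy can satisfy any set of fewer than $g^{j-i+1}$ unit-weight terms below it. Fewer than $g$ of its edges account for $g^{j-i}$ or more of these terms each. Those edges form a forest, so we can cut them all, and induction handles the other edges. The lengths are therefore feasible, and the gap is at least $(ug/M)^j=\Omega((\log n)^j)$. ∎

## 6 Discussion and Conclusion

The guarantee of [1] extends to multi-label models in two strengths. A ratio polylogarithmic in $k$ holds exactly for near-unanimity potentials. In the presence of rewards, exact optimality under a polylogarithmic change of weights holds exactly for Pixley potentials. The potentials of [1] belong to both classes.

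The dependence on $q$ is also hard to remove by other methods. In Section 5.3, a labeling of cost $\rho u^j$ contains an active copy with at most $\rho^{1/j}u$ uncut edges. So a ratio $(\log n)^c$ for all majority potentials, with $c$ independent of $q$, would approximate Min UnCut within $(\log n)^\epsilon$ for every $\epsilon>0$.

Several questions remain open. The worst exponent of the LP gap lies between $\lfloor q/2\rfloor$ and $3q+3$. The running times are polynomials whose degree grows with $\Gamma$, so the algorithms are not yet practical. Theorem 1 assumes unary weights and does not classify languages without rewards. Its hardness part concerns certified labelings, and does not settle the complexity of models that are merely promised to be stable.
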